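\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oz}{\overline{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

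\title{A sharp limit to diagonal preconditioning of some primal-dual
methods in anisotropic total variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual proximal algorithms are often run with empirically tuned
diagonal metrics. We determine the best local linear convergence factor
that such tuning can guarantee in anisotropic total variation denoising.
We consider the two classes of algorithms of Combettes, Condat, Pesquet,
and V\~u, under the step size conditions of their forward-backward
theorem and without over-relaxation. For almost every image, of any size,
and near every primal-dual solution, a diagonal metric built from subtree
sizes gives a factor at most $1/2$ for the second class, and at most any
prescribed $r>1/2$ for the first. An adaptive version, which does not
know the solution, reaches these factors asymptotically from every
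starting point. The constant $1/2$ is optimal. On an open set of
$N\times N$ images, every convergent sequence of admissible diagonal
metrics has a local factor of at least $1/2-O(N^{-1}\log N)$, and scalar
step sizes cannot go below $1-O(N^{-1})$. For the isotropic total
variation, diagonal metrics guarantee no factor smaller than $1$, even on
$3\times3$ images.
\end{abstract}

\section{Introduction}

A basic model in image recovery estimates an image from a noisy
observation $w$, indexed by the vertices of a graph $(\VV,\EE)$, by
solving
\begin{equation}
\label{e:tv}
\underset{x\in\RR^{\VV}}{\mathrm{minimize}}\;\;
\frac12\sum_{p\in\VV}\omega_p(x_p-w_p)^2
+\sum_{e=(p,q)\in\EE}\kappa_e|x_p-x_q|,
\end{equation}
where the weights $\omega_p$ and $\kappa_e$ are strictly positive. On a
grid, the second term is the anisotropic total variation. Primal-dual
proximal methods are attractive for such problems because they solve no
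linear system. Combettes, Condat, Pesquet, and V\~u \cite{CCPV} derived
two classes of them from the variable metric forward-backward algorithm
\cite{CV14}. The first class extends the methods of \cite{Condat,Vu}, and
the second those of \cite{CHZ,LV}. An experiment in \cite{CCPV} shows
that diagonal metrics with empirically optimized entries can outperform
scalar step sizes. It leaves open how the entries should be chosen and
how large the gain can be.

Several answers have been proposed for related algorithms. The diagonal
rule of \cite{PC} uses row and column sums of the linear operator, that
of \cite{RL} uses local quadratic approximations, and metrics are
selected in \cite{GB} by minimizing a condition number. For scalar step
sizes, the local linear rate is analyzed in \cite{LFP} and used for
tuning in \cite{Fercoq}. It deteriorates as the flat regions of the
solution become longer. This dependence has been attacked with
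nondiagonal metrics, at the price of inverting a Laplacian \cite{JLLO} or
of solving total variation problems on forests \cite{MYWC,YMWC} at each
iteration.

We show that diagonal metrics suffice to remove the dependence of the
asymptotic factor on the size, and we find the exact constant. For both
classes, with relaxation parameters in $]0,1]$ as in \cite{CCPV},
\begin{equation}
\label{e:main}
\sup_{\text{problems and solutions}}\quad
\inf_{\text{diagonal metrics}}\quad
\text{local convergence factor}\;=\;\frac12 .
\end{equation}
The supremum is over the instances of \eqref{e:tv} with regular data, a
condition which holds for $w$ outside finitely many hyperplanes. The
metrics are subject to the step size conditions of
\cite[Theorem~3.1]{CCPV}, and they may vary with the iteration provided
that they converge. With scalar metrics the value is $1$. To our
knowledge, neither inequality in \eqref{e:main} was known. The result is
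asymptotic: we bound the transient phase only for the linear iteration on
a tree. It also depends on the anisotropic model. We prove that it fails
for the isotropic total variation, which is the one used in the
experiment of \cite{CCPV}.

The closest earlier result that we know of is due to Zhang, Kleijn, and
Heusdens \cite{ZKH}. They showed that another algorithm, the primal-dual
method of multipliers, solves quadratic problems on trees in finitely
many steps when its edge parameters are suitably chosen. Our metric for
the first class can be regarded as an averaged counterpart of their
construction. We were also guided by the work of Castro and Cox
\cite{CC}, in which a damping that grows like the inverse distance to an
endpoint makes the vibrations of a string decay arbitrarily fast.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} bounds the
convergence factor from below by means of a determinant. In
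Section~\ref{sec:4}, we construct the metrics on a tree for each of the
two classes. These tools are applied to image denoising in
Section~\ref{sec:5}, where \eqref{e:main} is proved.

\section{Notation and background}
\label{sec:2}

All spaces are Euclidean, $L^*$ is the adjoint of $L$, and $\succcurlyeq$
and $\succ$ refer to the Loewner ordering. Graphs are finite and simple.
Their edges are oriented arbitrarily, and $(Lx)_e=x_p-x_q$ for $e=(p,q)$.
Reversing an edge merely changes the sign of the associated dual
variable. We set $\Omega=\diag(\omega_p)$ and
$\QQ=\prod_{e\in\EE}[-\kappa_e,\kappa_e]$, and we let $h$ be the first
term in \eqref{e:tv}, so that $\nabla h(x)=\Omega(x-w)$.

The set $Z$ of primal-dual solutions consists of the points
$\oz=(\ox,\ov)\in\RR^{\VV}\times\QQ$ such that
\begin{equation}
\label{e:kkt}
\nabla h(\ox)+L^*\ov=0\quad\text{and}\quad
\ov_e=\kappa_e\operatorname{sign}(L\ox)_e\;\;\text{whenever}\;\;
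(L\ox)_e\neq0 .
\end{equation}
It is nonempty, and $\ox$ is the unique solution to \eqref{e:tv}. Given
$\oz\in Z$, an edge $e$ is a \emph{jump} if $(L\ox)_e\neq0$, and it is
\emph{free} if $|\ov_e|<\kappa_e$. A free edge is never a jump.

A \emph{diagonal metric} is a pair $U=\diag(\tau_p)\succ0$,
$\Sigma=\diag(\sigma_e)\succ0$. Let $P$ be the projector onto $\QQ$ for
the norm induced by $\Sigma^{-1}$; it clips each coordinate. On
\eqref{e:tv}, an exact unrelaxed step of the algorithms of
\cite[Propositions~4.2 and~4.3]{CCPV} is the map
$\Phi\colon(x,v)\mapsto(x^+,v^+)$ given respectively by
\begin{equation}
\label{e:alg}
\text{(I)}\;
\left\lfloor
\begin{array}{l}
x^+=x-U(\nabla h(x)+L^*v)\\
y=2x^+-x\\
v^+=P(v+\Sigma Ly),
\end{array}\right.
\qquad
\text{(II)}\;
\left\lfloor
\begin{array}{l}
y=x-U(\nabla h(x)+L^*v)\\
v^+=P(v+\Sigma Ly)\\
x^+=x-U(\nabla h(x)+L^*v^+).
\end{array}\right.
\end{equation}
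As shown in \cite{CCPV}, these are forward-backward steps relative to
\begin{equation}
\label{e:M}
\text{(I)}\;\;
M=\begin{pmatrix}U^{-1}&-L^*\\-L&\Sigma^{-1}\end{pmatrix},
\qquad
\text{(II)}\;\;
M=\begin{pmatrix}U^{-1}&0\\0&\Sigma^{-1}-LUL^*\end{pmatrix}.
\end{equation}
We call the metric \emph{admissible} if
\begin{equation}
\label{e:adm}
\text{(I)}\;\;U^{-1}-L^*\Sigma L\succ\tfrac12\Omega,
\qquad
\text{(II)}\;\;U^{-1}\succ L^*\Sigma L\;\;\text{and}\;\;
U^{-1}\succ\tfrac12\Omega .
\end{equation}
These are the hypotheses of \cite[Theorem~3.1]{CCPV} for $V_n\equiv
M^{-1}$ and $\gamma_n\equiv1$. For the second class, they coincide with
those of \cite[Proposition~4.3]{CCPV}. For the first class, they are
weaker than the sufficient condition of \cite[Proposition~4.2]{CCPV}. We
shall use the following standard facts \cite{BC,CCPV}: under
\eqref{e:adm}, $M\succ0$, the map $\Phi$ is nonexpansive for the norm
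induced by $M$, its set of fixed points is $Z$, and each of its orbits
converges to a point in $Z$.

A \emph{schedule} consists of admissible diagonal metrics
$(U_n,\Sigma_n)_{n\in\NN}$ which converge to a diagonal metric
$(U,\Sigma)$, together with a sequence $(\lambda_n)_{n\in\NN}$ in
$]0,1]$. With $\Phi_n$ the map associated with $(U_n,\Sigma_n)$, it
generates the iteration
\begin{equation}
\label{e:iter}
z_{n+1}=z_n+\lambda_n(\Phi_nz_n-z_n).
\end{equation}
The limit metric need not be admissible, but it satisfies
\begin{equation}
\label{e:closed}
L^*\Sigma L\preccurlyeq U^{-1},\qquad LUL^*\preccurlyeq\Sigma^{-1},
\qquad\text{and}\qquad(\forall p\in\VV)\;\;\tau_p\omega_p\leq2,
\end{equation}
the first two inequalities being equivalent. All the diagonal choices
allowed by \cite[Propositions~4.2 and~4.3]{CCPV} are schedules, since
they are increasing and, by \eqref{e:adm}, bounded. A single admissible
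metric is identified with the constant schedule with $\lambda_n\equiv1$.

\begin{definition}
\label{d:factor}
The \emph{local factor} $\varrho$ of a schedule at $\oz\in Z$ is the
infimum of the numbers $r>0$ for which there exist $C,\delta>0$ with the
following property. For every $k\in\NN$ and every $z_k$ such that
$\|z_k-\oz\|\leq\delta$, the sequence $(z_n)_{n\geq k}$ generated by
\eqref{e:iter} converges to some $z_\infty\in Z$, and
\begin{equation}
\label{e:factor}
(\forall n\geq k)\quad\|z_n-z_\infty\|\leq Cr^{n-k}\|z_k-\oz\| .
\end{equation}
\end{definition}

For a constant schedule, this is the usual worst-case local linear rate.
In general, it is the rate at which the algorithm recovers from a small
error made at an arbitrary iteration. Individual orbits may converge
faster.

\section{A general bound on the local factor}
\label{sec:3}

The linearizations of \eqref{e:alg} that we shall meet have a common
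form. Given a matrix $D$ and a diagonal matrix $\Gamma\succcurlyeq0$, the
\emph{linear model} associated with $(D,\Gamma,U,\Sigma)$ is the linear
map $J$ obtained from \eqref{e:alg} by replacing $L$ by $D$, $w$ by $0$,
and $P$ by $(\Id+\Sigma\Gamma)^{-1}$.

\begin{lemma}
\label{l:det}
Suppose that $\Omega=\Id$, let $M$ be given by \eqref{e:M} with $D$ in
place of $L$, and set
\[
B=\begin{pmatrix}\Id&0\\0&0\end{pmatrix},\qquad
S=\begin{pmatrix}0&D^*\\-D&\Gamma\end{pmatrix}.
\]
Then, for both classes, $(M+S)(\Id-J)=B+S$ and
\begin{equation}
\label{e:det}
0\leq\det(\Id-J)\leq\det U\,\det\Sigma\,\det(\Gamma+DD^*).
\end{equation}
\end{lemma}

\begin{proof}
Eliminating $y$ from the equations that define $z^+=Jz$ gives
$M(z-z^+)=Bz+Sz^+$, which is the first assertion. In both classes, the
Schur complement of the block $U^{-1}$ in $M+S$ is $\Sigma^{-1}+\Gamma$.
Hence
$\det(\Id-J)=\det U\,\det(\Gamma+DD^*)/\det(\Sigma^{-1}+\Gamma)$.
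\end{proof}

\begin{theorem}
\label{t:gen}
Consider a schedule, a point $\oz\in Z$, and a nonzero subspace $\KK$
orthogonal to $Z-\oz$. Suppose that there are linear operators
$J_n\colon\KK\to\KK$ such that $J_n\to J$ and, for every $n\in\NN$,
\[
\Phi_n(\oz+\zeta)=\oz+J_n\zeta+o(\|\zeta\|)
\quad\text{as $\zeta\to0$ in $\KK$.}
\]
Then $\varrho\geq1-|1-\xi|$ for every complex eigenvalue $\xi$ of $J$. In
particular,
\[
\varrho\geq1-|\det(\Id-J)|^{1/\dim\KK}.
\]
\end{theorem}

\begin{proof}
Let $r$ and $C$ be as in Definition~\ref{d:factor}. Fix $k$ and $l$, and
let $J_{k,l}$ be the composition of the operators
$\Id-\lambda_n(\Id-J_n)$ for $n=k,\ldots,k+l-1$. The maps $\Phi_n$ are
Lipschitzian, so the orbit of $z_k=\oz+\zeta$, with $\zeta\in\KK$,
satisfies $z_{k+l}=\oz+J_{k,l}\zeta+o(\|\zeta\|)$. Since
$z_\infty-\oz\perp\KK$, \eqref{e:factor} yields $\|J_{k,l}\|\leq Cr^l$.

We may assume that $|1-\xi|<1$. Then
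$|1-\lambda_n(1-\xi)|\geq1-|1-\xi|$ for every $n$. Applying $J_{k,l}$ to
an eigenvector of $J$ and letting $k\to+\infty$, we get
$(1-|1-\xi|)^l\leq Cr^l$. It remains to let $l\to+\infty$.
\end{proof}

\section{Diagonal metrics on a tree}
\label{sec:4}

\subsection{Formulation}

On a flat region of the solution, the algorithms essentially have to
compute an average. We first study this task on its own.

\begin{problem}
\label{pb:avg}
Suppose that $(\VV,\EE)$ is a tree. Minimize $h(x)$ subject to $Lx=0$.
\end{problem}

The algorithms for Problem~\ref{pb:avg} are given by \eqref{e:alg} with
$P=\Id$. The error with respect to the primal-dual solution, which we
denote in this section by $(x,v)$, therefore evolves under the linear
model $J$ associated with $(L,0,U,\Sigma)$.

Choose a root $o$. Let $d_p$ be the distance from $p$ to $o$, and let
$H=\max_pd_p$. We write $c\to p$ when $c$ is a child of $p$. The edge
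$(c,p)$ is labelled by $c$, and we set $v_o=0$. Thus
\[
(Lx)_c=x_c-x_p\quad\text{and}\quad(L^*v)_p=v_p-f_p,
\quad\text{where}\quad f_p=\sum_{c\to p}v_c .
\]
The weight of the subtree rooted at $p$ is
\begin{equation}
\label{e:W}
W_p=\omega_p+\sum_{c\to p}W_c .
\end{equation}
We measure errors in the norm
$\|(x,v)\|_W=\max_p\max\{|x_p|,|v_p|/W_p\}$.

The construction rests on the quantities
\begin{equation}
\label{e:A}
A_p=W_py_p+v_p,
\end{equation}
where $y$ is the intermediate variable computed from $(x,v)$ in
\eqref{e:alg}. A superscript $+$ indicates a value at $(x^+,v^+)$. We
shall choose the metric so that $A$ travels only from the leaves to the
root, and $v$, driven by $A$, only from the root to the leaves.

\begin{lemma}
\label{l:sweep}
Let $(\rho_p)_{p\in\VV}$ be in $[0,1/2]$. Suppose that
$\sigma_c=(1-\rho_p)W_c$ whenever $c\to p$ and that, for every $(x,v)$
and every $p$,
\begin{equation}
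\label{e:up}
|A_p|\leq2W_p\|(x,v)\|_W\quad\text{and}\quad
A_p^+=\rho_pA_p+(1-\rho_p)\sum_{c\to p}A_c .
\end{equation}
Then $(A,v)$ obeys a linear recursion whose eigenvalues are among the
numbers $\rho_p$. Moreover, let $r\in\,]1/2,1[$, $\theta=1/(2r-1)$, and
$\mu=\|(x_0,v_0)\|_W$. Then the orbit of $(x_0,v_0)$ satisfies
\begin{equation}
\label{e:yu}
(\forall n\in\NN)(\forall p\in\VV)\quad
\max\{|y_{p,n}|,|v_{p,n}|/W_p\}\leq(4H+2)\,\theta^{2H}r^n\mu .
\end{equation}
\end{lemma}

\begin{proof}
Set $a_p=A_p/W_p$ and $u_p=v_p/W_p$, so that $y=a-u$. For $c\to p$, the
dual update reads
\begin{equation}
\label{e:down}
u_c^+=u_c+(1-\rho_p)(y_c-y_p)=\rho_pu_c+(1-\rho_p)(u_p+a_c-a_p).
\end{equation}
List the variables $a_p$ by decreasing depth, and then the variables
$u_c$ by increasing depth. In this order, the recursion
\eqref{e:up}, \eqref{e:down} is triangular, which proves the first
assertion.

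Next, note that $\theta>1$ and
$\rho_p+(1-\rho_p)/\theta\leq(1+1/\theta)/2=r$. We claim that
\[
|a_{p,n}|\leq2\mu\,\theta^{H-d_p}r^n\quad\text{and}\quad
|u_{p,n}|\leq4\mu\,d_p\,\theta^{H+d_p}r^n .
\]
Both bounds hold for $n=0$. The first one passes from $n$ to $n+1$ by
\eqref{e:up}, because $\sum_{c\to p}W_c\leq W_p$. The second one does so
by \eqref{e:down}, because
\[
|u_{p,n}+a_{c,n}-a_{p,n}|
\leq4\mu\big(d_p\theta^{H+d_p}+\theta^H\big)r^n
\leq4\mu\,d_c\,\theta^{H+d_c-1}r^n .
\]
Adding the two bounds gives \eqref{e:yu}.
\end{proof}

\subsection{A metric for the first class of algorithms}

\begin{proposition}
\label{p:I}
For the first class, set
\begin{equation}
\label{e:metI}
\tau_p=\frac1{2W_p}\quad\text{and}\quad\sigma_c=\frac{W_c}2 .
\end{equation}
Then the metric is admissible and, for every $r\in\,]1/2,1[$ and every
$n\in\NN$,
\begin{equation}
\label{e:finite}
\|J^n\|_W\leq\frac{4H+2}{(2r-1)^{2H+1}}\;r^n .
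\end{equation}
In particular, the spectral radius of $J$ is at most $1/2$.
\end{proposition}

\begin{proof}
For $c\to p$, we have $\sigma_c(x_c-x_p)^2\leq W_c(x_c^2+x_p^2)$. Summing
over the edges and using \eqref{e:W} gives
$L^*\Sigma L\preccurlyeq U^{-1}-\Omega$, whence admissibility.

Since $W_py_p=(W_p-\omega_p)x_p-v_p+f_p$, we have
$A_p=(W_p-\omega_p)x_p+f_p$, which implies the inequality in
\eqref{e:up}. Using $x^+=(x+y)/2$ and \eqref{e:W}, we obtain
\begin{align*}
A_p^+&=(W_p-\omega_p)\frac{x_p+y_p}2+f_p
+\frac12\sum_{c\to p}W_c(y_c-y_p)\\
&=\frac12(W_p-\omega_p)x_p+f_p+\frac12\sum_{c\to p}(A_c-v_c)
=\frac12A_p+\frac12\sum_{c\to p}A_c .
\end{align*}
Thus Lemma~\ref{l:sweep} applies with $\rho_p\equiv1/2$. Write $Kr^n$ for
the right-hand side of \eqref{e:yu}. Since $x^+=(x+y)/2$ and
$(\theta+1)/2=\theta r$, induction gives
$\|x_n\|_\infty\leq\theta Kr^n$. This proves \eqref{e:finite}.
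\end{proof}

On a path with unit weights, numbered from $1$ and rooted at its last
vertex, \eqref{e:metI} reads $\tau_p=1/(2p)$ and $\sigma_p=p/2$. The
product $\tau_p\sigma_p$ keeps its customary value $1/4$. Only the
balance between the primal and dual steps varies in space.

\subsection{A metric for the second class of algorithms}

\begin{proposition}
\label{p:II}
For the second class, set $\beta_p=\sqrt{1-\omega_p/W_p}\in[0,1[$ and
\begin{equation}
\label{e:metII}
\tau_p=\frac1{(1+\beta_p)W_p},\qquad
\sigma_c=\frac{W_c}{1+\beta_p}\quad\text{for }c\to p .
\end{equation}
Then the metric is admissible, \eqref{e:finite} holds for every
$r\in\,]1/2,1[$ and every $n\in\NN$, and the spectral radius of $J$ is at
most $\max_p\beta_p/(1+\beta_p)<1/2$.
\end{proposition}

\begin{proof}
We have $\sum_{c\to p}W_c=\beta_p^2W_p$ and
$\tau_p\omega_p=1-\beta_p\leq1$. If $c\to p$, then $\beta_p>0$ and
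\[
\sigma_c(x_c-x_p)^2+\frac{\sigma_c}{\beta_p}(\beta_px_c+x_p)^2
=W_c\Big(x_c^2+\frac{x_p^2}{\beta_p}\Big).
\]
Summing over the edges yields
\[
\big\langle x\mid(U^{-1}-L^*\Sigma L)x\big\rangle
=W_ox_o^2+\sum_{p\in\VV}\sum_{c\to p}
\frac{\sigma_c}{\beta_p}(\beta_px_c+x_p)^2 .
\]
The right-hand side vanishes only at $x=0$, so the metric is admissible.

Fix $p$ and write $\beta=\beta_p$. By \eqref{e:alg},
\[
W_py_p=\beta W_px_p-\frac{v_p-f_p}{1+\beta}\quad\text{and}\quad
W_px_p^+=\beta W_px_p-\frac{v_p^+-f_p^+}{1+\beta}.
\]
The first equality gives
\begin{equation}
\label{e:AII}
A_p=\beta W_px_p+\frac{\beta v_p+f_p}{1+\beta},
\end{equation}
which implies the inequality in \eqref{e:up}. Inserting the second one in
\eqref{e:AII}, written at $(x^+,v^+)$, makes $v_p^+$ cancel and leaves
$A_p^+=\beta^2W_px_p+f_p^+$. On the other hand,
\[
f_p^+=f_p+\frac{\sum_{c\to p}(A_c-v_c)-\beta^2(A_p-v_p)}{1+\beta}
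=\beta\,\frac{\beta v_p+f_p}{1+\beta}
+\frac{\sum_{c\to p}A_c-\beta^2A_p}{1+\beta}.
\]
In view of \eqref{e:AII}, it follows that
\[
A_p^+=\beta A_p+\frac{\sum_{c\to p}A_c-\beta^2A_p}{1+\beta}
=\frac{\beta A_p+\sum_{c\to p}A_c}{1+\beta}.
\]
Thus Lemma~\ref{l:sweep} applies with $\rho_p=\beta_p/(1+\beta_p)$.

Finally, $x^+=(\Id-UL^*\Sigma L)y$ is a linear function of $(A,v)$, which
gives the bound on the spectral radius. The rows of $\Id-UL^*\Sigma L$
sum to $1$ and its entries are nonnegative, the diagonal ones by
admissibility. Hence $\|x_{n+1}\|_\infty\leq\|y_n\|_\infty$. As
$\theta r\geq1$, \eqref{e:finite} follows from \eqref{e:yu}.
\end{proof}

The dual solution to Problem~\ref{pb:avg} is obtained by summing
$\omega_q(w_q-\ox_q)$ over subtrees. If either algorithm is started at
$(w,0)$, the initial error thus has norm $\|w-\ox\|_\infty$. By
\eqref{e:finite} with $r=3/4$, the primal error after $n$ iterations is
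at most
\[
(8H+4)\,4^H(3/4)^n\,\|w-\ox\|_\infty
\]
at every vertex. A relative accuracy $\eta\leq1/2$ is therefore reached
in $O(H+\log(1/\eta))$ iterations, whatever the weights and the degrees.
The height of the tree causes a delay, but it does not multiply the
number of iterations per digit.

\section{Application to image denoising}
\label{sec:5}

\subsection{Attaining the factor $1/2$}

We return to \eqref{e:tv} on an arbitrary graph. We say that $w$ is
\emph{regular} if, for every $\oz\in Z$, the two ends of every edge which
is not a jump are connected by a path of free edges. This requires
neither uniqueness of $\ov$ nor strict complementarity at $\oz$.

\begin{lemma}
\label{l:reg}
The data $w$ which are not regular lie in a finite union of hyperplanes.
\end{lemma}

\begin{proof}
Let $\oz\in Z$ and let $\CC$ be a connected component of the graph of
free edges. Then $\ox$ is constant on $\CC$. Summing \eqref{e:kkt} over
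$\CC$ shows that its value is
\[
\frac{\sum_{p\in\CC}\omega_pw_p+\sum_e\pm\kappa_e}
{\sum_{p\in\CC}\omega_p},
\]
where $e$ runs over the edges with exactly one end in $\CC$. If $w$ is
not regular, then for some $\oz$ two disjoint components have the same
value. This is one of finitely many nontrivial affine equations in $w$.
\end{proof}

A \emph{forest} is a subset $F$ of $\EE$ without cycles. In each of its
trees, isolated vertices included, we fix a root once and for all. Given
$\varepsilon>0$, the \emph{metric of $F$} is defined by \eqref{e:metI} or
\eqref{e:metII} on each tree, according to the class, and by
$\sigma_e=\varepsilon$ for $e\notin F$. We say that $F$ is \emph{adapted}
to $\oz\in Z$ if its edges are free and it has the same connected
components as the graph of free edges. Such a forest always exists.

\begin{theorem}
\label{t:upper}
Let $r\in\,]1/2,1[$ for the first class, and let $r=1/2$ for the second.
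There exists $\varepsilon_0>0$, depending only on the graph, on $\Omega$,
and on $r$, such that the following hold for every
$\varepsilon\in\,]0,\varepsilon_0]$.
\begin{enumerate}
\item[\rm(i)] The metric of every forest is admissible.
\item[\rm(ii)] If $w$ is regular and $F$ is adapted to $\oz\in Z$, then
the metric of $F$ has a local factor $\varrho\leq r$ at $\oz$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are finitely many forests, so it is enough to find
$\varepsilon_0\leq1$ for a given $F$.

(i): By Propositions~\ref{p:I} and~\ref{p:II}, the strict inequalities
\eqref{e:adm} hold for $\varepsilon=0$, hence for small $\varepsilon$.

(ii): Let $L_F$ consist of the rows of $L$ indexed by $F$, and let $J_F$
be the direct sum of the linear models of Section~\ref{sec:4} over the
trees of $F$. Its spectral radius is less than $r$. Fix a norm
$\|\cdot\|_*$ for which $\|J_F\|_*<r$.

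At $z=\oz$, we have $y=\ox$. Hence $\oz$ has a neighborhood $\mathcal N$
on which no edge of $F$ is clipped and every jump $e$ is clipped to
$\ov_e$. Say that $z=(x,v)$ is \emph{reduced} if $v\in\QQ$ and
$v_e=\ov_e$ on every jump. Then $\Phi$ maps $\mathcal N$ to reduced
points. By regularity, an edge which is not a jump has both ends in the
same tree of $F$. So, if $z$ is reduced, $L^*(v-\ov)$ sums to zero on
each tree, and there is a unique $\widetilde v\in\RR^F$, depending
linearly on $v-\ov$, such that $L_F^*\widetilde v=L^*(v-\ov)$. Set
$\zeta(z)=(x-\ox,\widetilde v)$.

Let $z\in\mathcal N$ be reduced. Since
$\nabla h(x)+L^*v=\Omega(x-\ox)+L_F^*\widetilde v$, the vector $y-\ox$ is
the intermediate variable of $J_F$ at $\zeta(z)$. The increment
$v_e^+-v_e$ equals $\sigma_e(L(y-\ox))_e$ on $F$ and vanishes on the
jumps. On every other edge, $(L\ox)_e=0$ and $|v_e|\leq\kappa_e$, so
\[
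|v_e^+-v_e|\leq\varepsilon\,|(L(y-\ox))_e| .
\]
Consequently, with a constant $c$ which does not depend on $\varepsilon$,
$w$, $(\kappa_e)_{e\in\EE}$, or $\oz$,
\[
\|\zeta(\Phi z)-J_F\zeta(z)\|_*\leq c\,\varepsilon\|\zeta(z)\|_*
\quad\text{and}\quad
\|\Phi z-z\|\leq c\,\|\zeta(z)\|_* .
\]
Choose $\varepsilon_0$ so that $\|J_F\|_*+c\,\varepsilon_0\leq r$.

If $z_0$ is close to $\oz$, then $z_1$ is reduced, and both $z_1-\oz$ and
$\zeta(z_1)$ are $O(\|z_0-\oz\|)$. As long as the orbit stays in
$\mathcal N$, we have $\|z_{n+1}-z_n\|\leq c\,r^{n-1}\|\zeta(z_1)\|_*$
for $n\geq1$. These bounds add up to $O(\|z_0-\oz\|)$. Hence, for $z_0$
close enough to $\oz$, the orbit never leaves $\mathcal N$, converges to
a fixed point of $\Phi$, and satisfies \eqref{e:factor}.
\end{proof}

An adapted forest can be found during the iterations. As in \cite{YMWC},
where the metrics are not diagonal, we favor the edges whose dual
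constraint is far from being active. For $v\in\QQ$, the \emph{slack} of
an edge $e$ is $\kappa_e-|v_e|$, and $s(F,v)$ denotes the smallest slack
in $F$, with $s(\varnothing,v)=+\infty$. The \emph{greedy forest} of $v$
is obtained by scanning the edges with nonzero slack in order of
decreasing slack and keeping those which close no cycle.

\begin{algorithm}
\label{a:adapt}
Fix $z_0$, and set $F=\varnothing$ and $j=0$. For $n=0,1,\ldots$, compute
$z_{n+1}=\Phi z_n$ with the metric of $F$. If
$\|z_{n+1}-z_n\|\leq2^{-j}$, perform the following \emph{check}. Increase
$j$ by one, compute the greedy forest $F'$ of $v_{n+1}$, and replace $F$
by $F'$, unless $F$ and $F'$ have the same connected components and
$s(F,v_{n+1})\geq s(F',v_{n+1})/2$.
\end{algorithm}

\begin{theorem}
\label{t:adapt}
Let $r$ and $\varepsilon$ be as in Theorem~\ref{t:upper}. For every $w$
and every $z_0$, the sequence generated by Algorithm~\ref{a:adapt}
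converges to some $\oz\in Z$. If $w$ is regular, then the metric changes
only finitely many times and
\[
\limsup_{n\to+\infty}\|z_n-\oz\|^{1/n}\leq r .
\]
\end{theorem}

\begin{proof}
The iteration converges whenever the metric is kept fixed. Hence checks
occur at infinitely many iterations $n_0<n_1<\cdots$. We use Robinson's
error bound \cite{Rob}: if a continuous piecewise affine map $G$ has a
zero, then there exist $c,\delta>0$ such that
$\operatorname{dist}(z,G^{-1}(0))\leq c\|Gz\|$ whenever
$\|Gz\|\leq\delta$. Applied to the finitely many maps $\Id-\Phi$, it
gives $\operatorname{dist}(z_{n_j+1},Z)=O(2^{-j})$. Between two checks,
$\Phi$ fixes the points of $Z$ and is nonexpansive for one of finitely
many norms. Therefore $\|z_n-z_{n_j+1}\|=O(2^{-j})$ for
$n_j+1\leq n\leq n_{j+1}+1$, and $(z_n)_{n\in\NN}$ converges to some
$\oz\in Z$.

Now let $w$ be regular. Only finitely many different metrics are used, so
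$y_n\to\ox$ and, for $n$ large enough:
\begin{enumerate}
\item[(a)] every jump has zero slack;
\item[(b)] the slack of every free edge is within ten percent of its
limit;
\item[(c)] the slack of an edge which is not free is less than half that
of any free edge.
\end{enumerate}
Consider a check made at such an iteration. The greedy scan meets the
free edges first. By (a) and regularity, every later edge closes a cycle.
Thus $F'$ is adapted to $\oz$. If $F$ is kept, it has the same components
as $F'$ and, by (c), only free edges, so it is adapted too. From then on,
the current forest is always adapted. By (b), each further replacement
strictly increases $s(F,\ov)$, so there are only finitely many of them.
Theorem~\ref{t:upper}(ii), applied to the last forest, completes the
proof.
\end{proof}

A sequence of admissible metrics with finitely many changes satisfies the
variation condition of \cite[Theorem~3.1]{CCPV}, although it need not be
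increasing. We do not estimate $\varepsilon_0$, which may be very small,
or the number of iterations before the last change.

\subsection{Optimality of the factor $1/2$}

We say that $\oz\in Z$ has a \emph{line of length $N$} if some set $\CC$
of $N$ vertices induces a path whose edges are free, and every edge with
exactly one end in $\CC$ is a jump.

\begin{theorem}
\label{t:lower}
Suppose that $\Omega=\Id$ and that $\oz\in Z$ has a line $\CC$ of length
$N\geq3$. For either class, consider a schedule with limit metric
$(U,\Sigma)$ and local factor $\varrho$ at $\oz$. Then the following
hold.
\begin{enumerate}
\item[\rm(i)] $\varrho\geq1-\frac12(8N)^{1/(2N-1)}
=\frac12-O(N^{-1}\log N)$.
\item[\rm(ii)] If $U$ and $\Sigma$ are multiples of the identity, then
$\varrho\geq1-\tan\big(\pi/(2N)\big)$.
\item[\rm(iii)] If $\varrho<1$, then
$\max_{p\in\CC}\tau_p\big/\min_{p\in\CC}\tau_p\geq c\,(1-\varrho)^3N$,
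where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the vertices of the path $1,\ldots,N$, let the edge $e$ be
$(e,e+1)$, and let $D$ be the corresponding difference matrix. Then
$DD^*$ is the tridiagonal matrix of order $N-1$ with entries $-1,2,-1$.
Its determinant is $N$, its inverse $R$ has diagonal entries
$R_{ee}=e(N-e)/N$, and the singular values of $D$ are
$s_k=2\sin(k\pi/(2N))$ for $1\leq k\leq N-1$.

Let $\KK$ be the space of the vectors supported on the vertices and edges
of the path. It has dimension $2N-1$. All the points of $Z$ have the same
primal part and the same dual values on the jumps. As $D^*$ is injective,
\eqref{e:kkt} shows that they agree on the edges of the path too. Thus
$\KK\perp Z-\oz$. When $\Phi_n$ is applied to $\oz+\zeta$, with
$\zeta\in\KK$ small, the edges of the path are not clipped, the edges
leaving $\CC$ are clipped back to $\ov_e$, and the other variables
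outside the path do not move. So Theorem~\ref{t:gen} applies, and $J$ is
the linear model associated with $(D,0,U,\Sigma)$, where $U$ and $\Sigma$
now denote the restrictions to the path. These restrictions inherit
\eqref{e:closed} with $D$ in place of $L$.

(i): The matrix $X=U^{1/2}D^*\Sigma DU^{1/2}$ is symmetric and
tridiagonal, with spectrum in $[0,1]$. We use the classical Chebyshev
bound on the product of its off-diagonal entries. Let $T$ be the monic
Chebyshev polynomial of degree $N-1$ for $[0,1]$, whose modulus on this
interval is at most $2\cdot4^{1-N}$. Only the leading term of $T$
contributes to the corner entry of $T(X)$, so
\[
\frac{\det U\,\det\Sigma}{\sqrt{\tau_1\tau_N}}
=\prod_{e=1}^{N-1}\sigma_e\sqrt{\tau_e\tau_{e+1}}
=|T(X)_{1N}|\leq2\cdot4^{1-N}.
\]
Since $\tau_1\leq2$ and $\tau_N\leq2$, Lemma~\ref{l:det} gives
$0\leq\det(\Id-J)\leq N4^{2-N}=8N\,2^{-(2N-1)}$. The claim follows from
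Theorem~\ref{t:gen}.

(ii): Write $U=\tau\Id$ and $\Sigma=\sigma\Id$, so that
$\tau\sigma s_{N-1}^2\leq1$. The pair of singular vectors associated with
$s_1$ spans a plane which is invariant under $J$. On this plane,
Lemma~\ref{l:det} bounds the determinant of $\Id-J$ by
$\tau\sigma s_1^2\leq(s_1/s_{N-1})^2=\tan^2(\pi/(2N))$. Hence some
eigenvalue $\xi$ satisfies $|1-\xi|\leq\tan(\pi/(2N))$.

(iii): Set $\gamma=1-\varrho\in\,]0,1]$, and let $\tau_-$ and $\tau_+$ be
the smallest and largest diagonal entries of $U$. By Theorem~\ref{t:gen},
$|1-\xi|\geq\gamma$ for every eigenvalue $\xi$ of $J$. Let
$\Pi=\Id-D^*RD$, a matrix all of whose entries are $1/N$. In the notation
of Lemma~\ref{l:det},
\[
(\Id-J)^{-1}=(B+S)^{-1}(M+S)\quad\text{and}\quad
(B+S)^{-1}=\begin{pmatrix}\Pi&-D^*R\\RD&R\end{pmatrix}.
\]
Set $\Theta=\tr(\Pi U^{-1})+\tr(R\Sigma^{-1})$. The trace of
$(\Id-J)^{-1}$ is $\Theta+2(N-1)$ for the first class, and
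$\Theta+2(N-1)-\tr((\Id-\Pi)U)$ for the second. In both cases, counting
the eigenvalues with their multiplicities,
\begin{equation}
\label{e:trace}
\sum_\xi\re\frac1{1-\xi}\geq\Theta+(N-1)(2-\tau_+).
\end{equation}
By \eqref{e:closed}, $\sigma_e\tau_e\leq1$. Also,
$\sum_eR_{ee}=(N^2-1)/6\geq N^2/8$ and $R_{ee}/N\leq1/4$. Hence
\begin{equation}
\label{e:Theta}
\Theta\geq\frac{\tau_-N^2}8\quad\text{and}\quad
\Theta\geq\sum_{e=1}^{N-1}\Big(\frac1{N\tau_e}+R_{ee}\tau_e\Big)
\geq2\sum_{e=1}^{N-1}\sqrt{\frac{R_{ee}}N}
\geq\frac4N\sum_{e=1}^{N-1}R_{ee}\geq\frac N2 .
\end{equation}
The left-hand side of \eqref{e:trace} is at most $2N/\gamma$, and
$\tau_+\leq2$. Therefore $\tau_-\leq16/(\gamma N)$.

It remains to show that $\tau_+>10^{-4}\gamma^2$. Suppose the contrary.
Subtracting $2N-1$ from \eqref{e:trace} and using \eqref{e:Theta} with
$N\geq3$, we obtain
\begin{equation}
\label{e:sum}
\sum_\xi\frac{\re\xi-|\xi|^2}{|1-\xi|^2}\geq\frac N2-1-N\tau_+
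\geq0.16\,N .
\end{equation}
Consider an eigenvalue which contributes a strictly positive term, so
that $a=\re\xi\in\,]0,1[$. Let $\zeta=(x,v)$ be a complex eigenvector.
Then $x\neq0$, since otherwise the primal update would give $D^*v=0$. We
have $(1-\xi)M\zeta=B\zeta+\xi S\zeta$, and $S$ is skew. Multiplying on
the left by $\overline\xi\,\zeta^*$ and taking real parts yields
\[
(a-|\xi|^2)\,\zeta^*M\zeta=a\|x\|^2 .
\]
Since $\Sigma^{-1}\succcurlyeq DUD^*$, the number $\zeta^*M\zeta$ is at
least $\|U^{-1/2}x\|^2$ for the second class, and at least
$\|U^{-1/2}(x-UD^*v)\|^2=\|U^{-1/2}(\xi\Id+U)x\|^2$ for the first. In
both cases it is at least $a^2\|x\|^2/\tau_+$, so that
\[
a-|\xi|^2\leq\min\{a,\tau_+/a\}\leq\sqrt{\tau_+}.
\]
The corresponding term in \eqref{e:sum} is thus at most $4\sqrt{\tau_+}$
if $a\leq1/2$, and at most $2\tau_+/\gamma^2$ otherwise. Each term is
therefore at most $0.04$ and the sum is at most $0.08\,N$, which
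contradicts \eqref{e:sum}.
\end{proof}

For the metrics of Theorem~\ref{t:upper}, the ratio in (iii) is at most
$2N$, which is therefore the right order. Conversely, under any rule that
keeps this ratio bounded, such as the degree-based rule of \cite{PC} on a
grid, the factor cannot stay away from $1$ as $N$ grows.

\begin{corollary}
\label{c:main}
For each of the two classes, $\sup\,\inf\varrho=1/2$, where the supremum
is over all the instances of \eqref{e:tv} with regular $w$ and all
$\oz\in Z$, and the infimum is over all schedules. The value is unchanged
if one allows only constant schedules, or only square grids with unit
weights. It becomes $1$ if the metrics are required to be scalar.
\end{corollary}

\begin{proof}
Theorem~\ref{t:upper} gives the upper bound $1/2$. Moreover, every
constant admissible metric satisfies $\varrho\leq1$ by nonexpansiveness.

For the lower bounds, take the $N\times N$ grid with unit weights. Let
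$\ox$ be equal to $i$ on the $i$th row, set
$\ov=\operatorname{sign}(L\ox)$, which vanishes along the rows, and set
$w=\ox+L^*\ov$. Then \eqref{e:kkt} holds and each row is a line of length
$N$. After a small perturbation of $w$, \eqref{e:kkt} is restored by
adding to each row of $\ox$ the mean of the perturbation on that row, and
by slightly changing $\ov$ along the rows. The rows are thus lines for an
open set of images, which contains regular ones by Lemma~\ref{l:reg}. We
conclude by letting $N\to+\infty$ in Theorem~\ref{t:lower}(i) and (ii).
\end{proof}

For these images and the size $N=256$ used in \cite{CCPV}, the optimal
local factor over diagonal metrics lies between $0.492$ and $0.5$, while
every choice of scalar step sizes has a factor above $0.993$. The
asymptotic numbers of iterations per digit differ by a factor of more
than $100$. Note that Corollary~\ref{c:main} is a worst-case statement.
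It does not determine the best factor for an image without long lines.

\subsection{The isotropic total variation}

On a grid, group into one block $L_b$ the differences $x_{i+1,j}-x_{i,j}$
and $x_{i,j+1}-x_{i,j}$ which exist at the pixel $b=(i,j)$, and consider
the problem
\begin{equation}
\label{e:iso}
\underset{x\in\RR^{\VV}}{\mathrm{minimize}}\;\;
\frac12\|x-w\|^2+\sum_b\|L_bx\| .
\end{equation}
Now $\QQ$ is a product of unit balls, and the second condition in
\eqref{e:kkt} reads $\ov_b=L_b\ox/\|L_b\ox\|$ whenever $L_b\ox\neq0$. The
algorithms, the schedules, and the local factor are defined as before,
and Theorem~\ref{t:gen} holds with the same proof.

\begin{proposition}
\label{p:iso}
For every $\eta>0$, there is a nonempty open set of $3\times3$ images $w$
for which \eqref{e:iso} has a unique primal-dual solution and every
schedule of either class has a local factor $\varrho\geq1-\eta$.
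\end{proposition}

\begin{proof}
Suppose that $\gamma_b=\|L_b\ox\|>0$ for each of the eight blocks. Then
$\ov$ is unique. Near $\oz$, the four scalar blocks are clipped to
$\ov_b$. For each of the four other blocks, let $t_b$ be a unit vector
orthogonal to $\ov_b$. The update of such a block is characterized by
\[
\Sigma_b^{-1}(v_b-v_b^+)+L_by=\gamma v_b^+,\qquad\|v_b^+\|=1,
\]
with a multiplier $\gamma$ close to $\gamma_b$. It is smooth near $\oz$
by the implicit function theorem, and its derivative takes its values in
$\RR t_b$. Let $\KK$ be the space of dimension $13$ spanned by the primal
variables and the vectors $t_b$. Differentiating the above equation and
taking the scalar product with $t_b$, we see that the derivative of
$\Phi$ acts on $\KK$ as the linear model associated with
$(D,\Gamma,U,\widehat\Sigma)$, where
\[
(Dx)_b=\langle t_b\mid L_bx\rangle,\qquad
\Gamma=\diag(\gamma_b),\qquad
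\widehat\Sigma=\diag(\widehat\sigma_b),\qquad
\widehat\sigma_b^{-1}=\langle t_b\mid\Sigma_b^{-1}t_b\rangle .
\]
For the limit metric of a schedule, \eqref{e:closed} gives
$\widehat\sigma_b\tau_pD_{bp}^2\leq1$ for every $b$ and every $p$.

Now take $\alpha>0$ and
\[
\ox=\alpha\begin{pmatrix}0&1&2\\1&1&3\\2&3&4\end{pmatrix}.
\]
All the blocks $L_b\ox$ are nonzero and, up to signs, the rows of $D$ are
\[
(x_{21}-x_{12})/\sqrt2,\qquad x_{22}-x_{21},\qquad x_{12}-x_{22},\qquad
(x_{32}-x_{23})/\sqrt2 .
\]
The first three are linearly dependent, so $\det(\Gamma+DD^*)\to0$ as
$\alpha\to0$. Assign to each row $b$ the pixel $p(b)$ written first in
it. These four pixels are distinct. By continuity, there is a nonempty
open set of images $\ox$ on which all the blocks are nonzero,
$D_{b,p(b)}^2>1/4$ for the four rows, and
$\det(\Gamma+DD^*)<(\eta/2)^{13}$. On this set,
$\widehat\sigma_b\tau_{p(b)}\leq4$ and the five remaining $\tau_p$ are at
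most $2$, so that $\det U\,\det\widehat\Sigma\leq2^{13}$.
Lemma~\ref{l:det} and Theorem~\ref{t:gen} then give $\varrho\geq1-\eta$.
Since $w\mapsto\ox$ is continuous and surjective, the corresponding data
form a nonempty open set.
\end{proof}

The two models differ in the effect of cycles. In \eqref{e:tv}, a
circulation on free edges leads from one dual solution to another and
does not have to be damped, so that a forest is enough. In the above
example, the dual solution is unique, and a circulation is opposed only
by the small curvature terms $\gamma_b$.

\begin{thebibliography}{99}
\small

\bibitem{BC}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{CC}
C. Castro and S. J. Cox, ``Achieving arbitrarily large decay in the
damped wave equation,'' \emph{SIAM J. Control Optim.}, vol.~39, 2001.

\bibitem{CHZ}
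P. Chen, J. Huang, and X. Zhang, ``A primal-dual fixed point algorithm
for convex separable minimization with applications to image
restoration,'' \emph{Inverse Problems}, vol.~29, 2013.

\bibitem{CCPV}
P. L. Combettes, L. Condat, J.-C. Pesquet, and B. C. V\~u, ``A
forward-backward view of some primal-dual optimization methods in image
recovery,'' in \emph{Proc. IEEE Int. Conf. Image Process.}, 2014.
arXiv:1406.5439.

\bibitem{CV14}
P. L. Combettes and B. C. V\~u, ``Variable metric forward-backward
splitting with applications to monotone inclusions in duality,''
\emph{Optimization}, vol.~63, 2014.

\bibitem{Condat}
L. Condat, ``A primal-dual splitting method for convex optimization
involving Lipschitzian, proximable and linear composite terms,''
\emph{J. Optim. Theory Appl.}, vol.~158, 2013.

\bibitem{Fercoq}
O. Fercoq, ``Monitoring the convergence speed of PDHG to find better
primal and dual step sizes,'' 2024. arXiv:2403.19202.

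\bibitem{GB}
P. Giselsson and S. Boyd, ``Linear convergence and metric selection for
Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Automat.
Control}, vol.~62, 2017.

\bibitem{JLLO}
M. Jacobs, F. L\'eger, W. Li, and S. Osher, ``Solving large-scale
optimization problems with a convergence rate independent of grid size,''
\emph{SIAM J. Numer. Anal.}, vol.~57, 2019.

\bibitem{LFP}
J. Liang, J. Fadili, and G. Peyr\'e, ``Local linear convergence analysis
of primal-dual splitting methods,'' \emph{Optimization}, vol.~67, 2018.

\bibitem{LV}
I. Loris and C. Verhoeven, ``On a generalization of the iterative
soft-thresholding algorithm for the case of non-separable penalty,''
\emph{Inverse Problems}, vol.~27, 2011.

\bibitem{MYWC}
T. M\"ollenhoff, Z. Ye, T. Wu, and D. Cremers, ``Combinatorial
preconditioners for proximal algorithms on graphs,'' in \emph{Proc.
AISTATS}, 2018.

\bibitem{PC}
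T. Pock and A. Chambolle, ``Diagonal preconditioning for first order
primal-dual algorithms in convex optimization,'' in \emph{Proc. IEEE Int.
Conf. Comput. Vis.}, 2011.

\bibitem{RL}
H. Raguet and L. Landrieu, ``Preconditioning of a generalized
forward-backward splitting and application to optimization on graphs,''
\emph{SIAM J. Imaging Sci.}, vol.~8, 2015.

\bibitem{Rob}
S. M. Robinson, ``Some continuity properties of polyhedral
multifunctions,'' \emph{Math. Programming Stud.}, vol.~14, 1981.

\bibitem{Vu}
B. C. V\~u, ``A splitting algorithm for dual monotone inclusions
involving cocoercive operators,'' \emph{Adv. Comput. Math.}, vol.~38,
2013.

\bibitem{YMWC}
Z. Ye, T. M\"ollenhoff, T. Wu, and D. Cremers, ``Optimization of graph
total variation via active-set-based combinatorial reconditioning,'' in
\emph{Proc. AISTATS}, 2020.

\bibitem{ZKH}
G. Zhang, W. B. Kleijn, and R. Heusdens, ``On relationship between
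primal-dual method of multipliers and Kalman filter,'' arXiv preprint,
2017.

\end{thebibliography}

\end{document}
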